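\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\Ein}{\mathcal{E}_{\mathrm{in}}}
\newcommand{\Eout}{\mathcal{E}_{\mathrm{out}}}
\newcommand{\htr}{\wh{tr}}
\newcommand{\hun}{\wh{un}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the Bayes Approximation Theorem\\ for the Troll-Trust Model: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In edge sign prediction, a learner sees the signs of some edges of a directed network and must guess the others. Le Falher, Cesa-Bianchi, Gentile and Vitale proved that, in their troll-trust model, a classifier built from three empirical frequencies agrees with high probability with the Bayes optimal one on all edges with a constant margin and with endpoints of at least logarithmic degree. We give a shorter proof. We split the indicator of a positive sign into two indicators, one for each endpoint of the edge. Each of the three frequencies then becomes a sum of two averages of independent coin tosses, and one tail bound handles all six. The algorithm and the hypotheses are unchanged, and the constants improve slightly.
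\end{abstract}

\section{Introduction}

Links in a social network can express trust or distrust, and often the links are known while most of their signs are not. Two natural features for guessing the sign of a link are how often its origin sends negative links (\emph{trollness}) and how often its destination receives them (\emph{untrustworthiness}). Le Falher, Cesa-Bianchi, Gentile and Vitale~\cite{LCGV17} justified these features by means of a generative model. Their main theorem states that a simple rule based on them reproduces the Bayes optimal prediction, provided the relevant degrees are large enough and the sign is not too close to a fair coin.

The obstacle in proving this is dependence. The training edges are sampled without replacement, edges with a common node share its latent parameters, and the two parameters of a node may be correlated. The proof in~\cite{LCGV17} removes the sources of randomness one at a time, through seven concentration estimates of three different kinds.

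We observe that each positive sign can be attributed to exactly one of the two endpoints of its edge. On every edge set that the algorithm inspects, the signs attributed to origins behave as independent tosses of a single coin, and so do those attributed to destinations. The theorem then follows from one estimate for subsampled coin tosses. The only result we use without proof is Hoeffding's inequality for the binomial distribution.

\subsection{Related work}

Classifiers that threshold the sum of the two features appear in Le Falher and Vitale~\cite{LV16}; see also the thesis~\cite{L18} for a broader study of edge classification. The model, the algorithm and the theorem considered here are those of~\cite{LCGV17}, whose proof is the only earlier one we know. From it we keep the identity by which the threshold cancels the bias of the features, and the union bound over $2|V|+1$ edge sets. The label propagation and online results of that paper are separate from this theorem and are not treated here.

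Breaking a dependent sum into sums of independent variables is a method of Hoeffding~\cite{H63}, extended by Janson~\cite{J04}. In those works the terms are sorted into groups, whereas here each term is cut in two. A closer comparison with~\cite{LCGV17} is given at the end of Section~\ref{s:batch}.

\section{Notation and Preliminaries}\label{s:prel}

Let $G=(V,E)$ be a finite directed graph, with $E\subseteq V\times V$. Loops and pairs of opposite edges are allowed. The edge $(i,j)$ has \emph{origin} $i$, \emph{destination} $j$, and label $y_{i,j}\in\{-1,+1\}$. We write $\Eout(i)$ for the set of edges with origin $i$ and $\Ein(j)$ for the set of edges with destination $j$. Their sizes are $\dout(i)$ and $\din(j)$. The indicator of an event is $\Ind{\cdot}$.

The \emph{training set} $E_0$ is a uniformly random subset of $E$ of size $\alpha|E|$, where $0<\alpha<1$. It is independent of the process generating the labels. For $F\subseteq E$ and numbers $(Z_e)_{e\in F}$, the \emph{training average} of $Z$ on $F$ is
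\[
\wh{Z}(F)=\frac{1}{|F\cap E_0|}\sum_{e\in F\cap E_0}Z_e~.
\]
We say that $\wh{Z}(F)$ is \emph{$\ve$-close} to $r$ if $F\cap E_0\neq\emptyset$ and $|\wh{Z}(F)-r|\le\ve$.

\section{Generative Model for Edge Labels}\label{s:gen}

In the model of~\cite{LCGV17}, the pairs $(p_i,q_i)$, $i\in V$, are independent samples from an arbitrary unknown distribution $\mu$ on $[0,1]^2$. We put $\mu_p=\E\,p_i$ and $\mu_q=\E\,q_i$. Given all these pairs, the labels are independent, and $y_{i,j}=+1$ with probability
\[
\eta(i,j)=\frac{p_i+q_j}{2}~.
\]
Thus $p_i$ measures the readiness of $i$ to give positive signs, and $q_j$ the tendency of $j$ to attract them. The Bayes optimal prediction, which requires knowing these parameters, is $y^*(i,j)=\sgn\big(\eta(i,j)-\tfrac12\big)$.

\section{The Algorithm in the Batch Setting}\label{s:batch}

The algorithm of~\cite{LCGV17} has a parameter $Q$. It assumes a fixed set $E_L\subseteq E$ of $2Q/\alpha$ edges whose origins are pairwise distinct and whose destinations are pairwise distinct. This set may contain directed paths and cycles, so its labels need not be independent. With $X_{i,j}=\Ind{y_{i,j}=+1}$, the algorithm reads as follows.
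\begin{enumerate}
\item Estimate the trollness of each node $i$ by $\htr(i)=1-\wh{X}\big(\Eout(i)\big)$.
\item Estimate the untrustworthiness of each node $j$ by $\hun(j)=1-\wh{X}\big(\Ein(j)\big)$.
\item Compute the threshold $\wh{\tau}=\wh{X}(E_L)$.
\item On a test edge $(i,j)\in E\setminus E_0$, output $\wh{y}(i,j)=\sgn\big(\wh{\eta}(i,j)-\tfrac12\big)$, where
\begin{equation}\label{e:score}
\wh{\eta}(i,j)=\big(1-\htr(i)\big)+\big(1-\hun(j)\big)-\wh{\tau}
=\wh{X}\big(\Eout(i)\big)+\wh{X}\big(\Ein(j)\big)-\wh{X}(E_L)~.
\end{equation}
\end{enumerate}
An average over an empty set may be given any value.

The following is Theorem~1 of~\cite{LCGV17} with explicit constants. The whole proof is in Appendix~\ref{a:proofs}.

\begin{theorem}\label{t:main}
Let the labels of $G$ follow the model of Section~\ref{s:gen}. Let $0<\delta<1$ and $0<\ve\le\tfrac12$, and let
\[
Q\ge\frac{1}{2\ve^2}\ln\frac{4|V|}{\delta}
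\qquad\text{and}\qquad
\theta=\frac{1}{\alpha\ve^2}\ln\frac{4|V|}{\delta}~.
\]
With probability at least $1-3\delta$, all edges $(i,j)$ with $\dout(i),\din(j)\ge\theta$ simultaneously satisfy
\[
\big|\wh{\eta}(i,j)-\eta(i,j)\big|\le 6\ve~.
\]
On this event, $\wh{y}(i,j)=y^*(i,j)$ for every such test edge with $\big|\eta(i,j)-\tfrac12\big|>6\ve$.
\end{theorem}

To recover the asymptotic statement of~\cite{LCGV17}, fix $\alpha$ and a margin $\gamma\in(0,\tfrac12)$, and take $\ve=\gamma/6$ and $\delta=1/|V|$. The conditions become $Q=\Omega(\ln|V|)$ and $\dout(i),\din(j)=\Omega(\ln|V|)$. With probability at least $1-3/|V|$, the prediction is then Bayes optimal on all such test edges with $|\eta(i,j)-\tfrac12|>\gamma$. Theorem~\ref{t:main} also contains the quantitative version, Lemma~3 in the supplement of~\cite{LCGV17}. That lemma has the same $Q$ and $\theta$, assumes $\ve<\tfrac1{16}$, and has $8\ve$ and $11\delta$ in place of $6\ve$ and $3\delta$.

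\paragraph{Further related work.}
The proof in~\cite{LCGV17} first uses a Chernoff bound for negatively associated variables to show that every large edge set of interest contains $Q$ training edges. It then treats each feature in three steps: from the sampled labels to the parameters of the sampled neighbors, from these to the whole neighborhood (by Hoeffding's inequality without replacement), and from the neighborhood to the prior. The threshold takes three further steps, for the labels, the $p_i$ and the $q_j$. None of these intermediate quantities occurs in our proof, where the features and the threshold are instances of the same lemma. Sampling without replacement is handled inside that lemma by expanding a product, a standard device for negatively correlated indicators (see Panconesi and Srinivasan~\cite{PS97}).

\section{Conclusions}

Once each positive label is attributed to one endpoint, the troll-trust score is a signed sum of six averages of coin tosses, whose biases combine to give exactly $\eta(i,j)$. This also shows which assumptions matter. The proof needs only that the $p_i$ are independent with a common mean, and that the $q_j$ are independent with a common mean. Theorem~\ref{t:main} therefore remains true under any dependence between the vectors $(p_i)_{i\in V}$ and $(q_j)_{j\in V}$.

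\appendix

\section{Proofs from Section~\ref{s:batch}}\label{a:proofs}

We start from the classical tail bound for coin tosses and adapt it to training averages.

\begin{lemma}[Hoeffding's inequality~\cite{H63}]\label{l:hoeffding}
The average of $n\ge1$ independent $\mathrm{Bernoulli}(r)$ variables differs from $r$ by more than $\ve>0$ with probability at most $2e^{-2n\ve^2}$.
\end{lemma}

\begin{lemma}\label{l:coins}
Fix $F\subseteq E$ and $0<\ve\le\tfrac12$. Let $(Z_e)_{e\in F}$ be a family of i.i.d.\ $\mathrm{Bernoulli}(r)$ variables, independent of $E_0$. Then $\wh{Z}(F)$ fails to be $\ve$-close to $r$ with probability at most $2e^{-\alpha\ve^2|F|}$.
\end{lemma}

\begin{proof}
Let $N=|F\cap E_0|$. Given $E_0$, the probability of failure is at most $2e^{-2N\ve^2}\le2(1-\ve^2)^N$, by Lemma~\ref{l:hoeffding} if $N\ge1$ and trivially if $N=0$. Any $k$ given edges all miss $E_0$ with probability at most $(1-\alpha)^k$, since knowing that $t$ of them miss it leaves the next one a chance $\alpha|E|/(|E|-t)\ge\alpha$ of being sampled. Expanding the product below and applying this to each term, we get
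\[
\E\big[(1-\ve^2)^N\big]
=\E\prod_{e\in F}\Big(1-\ve^2+\ve^2\,\Ind{e\notin E_0}\Big)
\le\big(1-\ve^2+\ve^2(1-\alpha)\big)^{|F|}
\le e^{-\alpha\ve^2|F|}~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $U_{i,j}$, for $(i,j)\in E$, be uniform on $[0,1]$ and independent of each other, of the node parameters and of $E_0$. Define
\[
A_{i,j}=\Ind{U_{i,j}<\frac{p_i}{2}}
\qquad\text{and}\qquad
B_{i,j}=\Ind{U_{i,j}>1-\frac{q_j}{2}}~.
\]
The two events are disjoint. Hence, given the node parameters, the sums $A_{i,j}+B_{i,j}$ are independent Bernoulli variables with means $\eta(i,j)$. This is the law of the $X_{i,j}$, so we may assume that $X=A+B$.

Consider the variables $(A_e)_{e\in F}$ on an edge set $F$.
\begin{itemize}
\item If all edges of $F$ have the same origin $i$, then, given $p_i$, these variables are i.i.d.\ $\mathrm{Bernoulli}(p_i/2)$.
\item If the edges of $F$ have distinct origins, then these variables are functions of the independent pairs $(p_i,U_{i,j})$, and so they are i.i.d.\ $\mathrm{Bernoulli}(\mu_p/2)$.
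\end{itemize}
The same holds for $B$, with destinations in place of origins and $q$ in place of $p$. Edges leaving a node have distinct destinations, and edges entering a node have distinct origins. On the sets appearing in~\eqref{e:score}, the Bernoulli parameters are therefore as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
$F$ & $(A_e)_{e\in F}$ & $(B_e)_{e\in F}$\\
\midrule
$\Eout(i)$ & $p_i/2$   & $\mu_q/2$\\
$\Ein(j)$  & $\mu_p/2$ & $q_j/2$\\
$E_L$      & $\mu_p/2$ & $\mu_q/2$\\
\bottomrule
\end{tabular}
\end{center}

As $i$ and $j$ range over $V$, keep the sets $F$ in the table with $|F|\ge\theta$. There are at most $2|V|+1$ of them, and $E_L$ is one because $2Q/\alpha\ge\theta$. Apply Lemma~\ref{l:coins} to each of their entries separately, conditioning on $p_i$ for the entry $p_i/2$ and on $q_j$ for the entry $q_j/2$. By the union bound, all the averages $\wh{A}(F)$ and $\wh{B}(F)$ are $\ve$-close to their entries, except with probability at most
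\[
2\,(2|V|+1)\cdot2e^{-\alpha\ve^2\theta}=\frac{2|V|+1}{|V|}\,\delta\le3\delta~.
\]
Suppose they are, and let $\dout(i),\din(j)\ge\theta$. Since $\wh{X}=\wh{A}+\wh{B}$, formula~\eqref{e:score} puts $\wh{\eta}(i,j)$ within $6\ve$ of
\[
\frac{p_i+\mu_q}{2}+\frac{\mu_p+q_j}{2}-\frac{\mu_p+\mu_q}{2}=\eta(i,j)~.
\]
If moreover $|\eta(i,j)-\tfrac12|>6\ve$, then $\wh{\eta}(i,j)$ and $\eta(i,j)$ lie strictly on the same side of $\tfrac12$, and so $\wh{y}(i,j)=y^*(i,j)$.
\end{proof}

\end{document}
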